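# Minimax Estimation of Nuclear Gradient Noise from Data-Parallel Ranks

Claude

*Autonomous unpublished manuscript*

## Abstract

Naganuma et al. (2026) choose the batch size of spectral descent from the nuclear gradient noise scale. Its noise term is the square of $\operatorname{tr}C^{1/2}$, where $C$ is the $m\times m$ row covariance of the gradient, and they estimate it from $R$ data-parallel ranks. We determine how well any method can estimate this term. Suppose the noise has at least $q$ degrees of freedom in every row direction; all Gaussian noise qualifies with $q=1$. Put $N=qR$, and allow $K$ independent measurement steps over which $C$ may drift while $\operatorname{tr}C^{1/2}$ stays within a factor of two. If $R$ exceeds a constant multiple of $\log(2qK)$, the best worst-case approximation factor is
$$1+\Theta\Big(\frac{m}{N\log(NK)}\Big)\ \text{ for }N\le \frac m4,\qquad 1+\Theta\Big(\frac1{\sqrt{NK}}\Big)\ \text{ for }N\ge c_1m,$$
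where $c_1$ is an absolute constant. In the first regime, the worst-case bias of the original estimator under Gaussian noise is a factor $\Theta(m/N)$. Its effective sample size can therefore be increased by a logarithm and no more. For Gaussian noise, one step and $\varepsilon\le1$, a factor $1+\varepsilon$ takes $\Theta(\varepsilon^{-2}+\min\{m,\,m/(\varepsilon\log m)\})$ ranks.

## 1. Introduction

Adaptive batch size rules compare the noise in a stochastic gradient with its signal (Byrd et al., 2012; McCandlish et al., 2018). Naganuma et al. (2026) adapt this comparison to the geometry of the optimizer. They obtain an $\ell_1$ gradient noise scale (GNS) for sign descent and a nuclear GNS for spectral descent. Their convergence theorems use the exact values of these quantities.

Their implementation estimates both scales in the same way. The local gradients on $R$ ranks are treated as a sample, the sample covariance is substituted into the definition, and the resulting scalar is smoothed by a moving average. Their language experiments use eight GPUs.

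For the $\ell_1$ noise term under Gaussian noise, the error of this procedure does not depend on dimension. The nuclear noise term behaves differently. Many small eigenvalues can dominate $\operatorname{tr}C^{1/2}$, and their eigenvectors are unknown. A small sample misses them, and averaging a biased scalar over time leaves the bias in place. We ask how much of this loss a better estimator could recover.

**Contributions.** We answer the question up to absolute constants, in the two regimes and under the assumptions stated in the abstract (Theorem 3.2). The lower bound uses only Gaussian noise and holds even when the true gradient is known, so it applies to the nuclear GNS itself. The matching estimator of the noise term allows correlated and non-Gaussian noise. With few ranks, $K$ drifting steps help only through $\log K$. With many ranks, they give the usual factor $\sqrt K$. As a special case, we obtain the sample complexity of estimating $\operatorname{tr}\Sigma^{1/2}$ to relative error from Gaussian vectors, with no assumption on the spectrum of $\Sigma$.

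## 2. Background

We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_{\mathcal S_1}$ for the nuclear norm. The symbols $\lesssim$, $\asymp$, $O$ and $\Theta$ hide absolute constants, and $c>0$ is an absolute constant. Logarithms are natural.

### 2.1 The Nuclear GNS and Its Plug-In Estimator

At one step, the ranks hold i.i.d. local gradients $G^1,\dots,G^R\in\mathbb R^{m\times n}$ with expectation $M$ and sample mean $\bar G$. Define
$$C=\mathbb E\big[(G^1-M)(G^1-M)^\top\big],\qquad S=\operatorname{tr}C^{1/2}.$$
With global batch size $B$, the nuclear GNS is
$$\mathcal B_{\mathcal S_1}=\frac BR\cdot\frac{S^2}{\|M\|_{\mathcal S_1}^2}.$$
Naganuma et al. replace $M$ by $\bar G$, and $S$ by
$$\hat S_{\rm plug}=\operatorname{tr}\hat C^{1/2},\qquad \hat C=\frac1{R-1}\sum_{j=1}^R(G^j-\bar G)(G^j-\bar G)^\top .$$
Their bound on the gradient error shows that $\|\bar G\|_{\mathcal S_1}$ has expected relative error at most $\sqrt{\mathcal B_{\mathcal S_1}/B}$. We study the other factor, $S$.

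### 2.2 Estimating Spectral Functionals

The closest statistical work is that of Kong and Valiant (2017). For covariances of bounded operator norm, they estimate the spectrum to $\ell_1$ error $\varepsilon m$ from $o(m)$ samples. They use unbiased moment estimators related to those of Li, Nguyen and Woodruff (2014). Koltchinskii (2024) estimates $\operatorname{tr}f(\Sigma)$ for smooth $f$ when the effective rank is small relative to the sample size. Here the function is singular at zero, the spectrum is unrestricted, and the error is relative.

The closest lower bounds come from sketching. Yang (2026) proves a nearly quadratic lower bound for linear sketches of the nuclear norm. Since $N$ samples from $\mathcal N(0,AA^\top)$ are $Nm$ linear measurements of $A$, this gives a nearly linear sample bound at fixed accuracy. To our knowledge, the exact logarithm and the dependence on accuracy in the sampling problem were not known, even for $n=K=1$.

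The gain from $N$ to $N\log N$ samples is familiar for discrete distributions (Valiant and Valiant, 2011; Jiao et al., 2015; Wu and Yang, 2016). We follow the strategy of that literature, which pairs approximation theory with moment-matched priors and goes back to Lepski, Nemirovski and Spokoiny (1999). Other borrowed tools are credited where they appear.

## 3. Limits of Nuclear Noise Estimation

### 3.1 Noise Model and Accuracy

Let $W=\frac12(G^1-G^2)(G^1-G^2)^\top$, so that $\mathbb EW=C$. For an integer $1\le q\le n$, let $\mathcal P_q$ be the class of laws with finite second moments such that
$$\mathbb E\exp\big(s\,v^\top(W-C)v\big)\le e^{2s^2/q}\qquad\text{whenever } v^\top Cv\le1,\ |s|\le q/4. \tag{1}$$
This is the concentration of a normalized chi-square variable with $q$ degrees of freedom.

A Gaussian law lies in $\mathcal P_q$ if, for every $v$, the covariance $D_v$ of $(G^1)^\top v$ satisfies $\operatorname{tr}D_v\ge q\|D_v\|$. To see this, diagonalize $D_v$ and use $\mathbb Ee^{x(g^2-1)}\le e^{2x^2}$ for standard normal $g$ and $|x|\le1/4$. In particular, **every Gaussian law lies in $\mathcal P_1$**. For Kronecker-factored Gaussian noise, $q$ can be the integer part of $\operatorname{tr}D/\|D\|$, where $D$ is the column factor. This can be small even when every local gradient has full rank.

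A *window* consists of $K$ independent steps with laws $P_1,\dots,P_K\in\mathcal P_q$ and values $S_1,\dots,S_K$ satisfying $\max_kS_k\le2\min_kS_k$. The target is $\bar S=\frac1K\sum_kS_k$. An estimator sees all $RK$ local gradients and knows $q$. It has *accuracy* $\rho\ge1$ if, on every window,
$$\mathbb P\big(\bar S/\sqrt\rho\le\hat S\le\bar S\big)\ge 2/3 .$$
Thus $\rho$ measures error on the scale of the batch size. Any two-sided multiplicative guarantee takes this form after rescaling. Let $\rho^*$ be the infimum of attainable accuracies, and put $N=qR$.

### 3.2 The Minimax Rate

We first quantify the bias of the existing estimator. All proofs are in Appendix A.

**Proposition 3.1.** *Let $R\ge2$ and $N'=q(R-1)$. Every Gaussian law in $\mathcal P_q$ satisfies*
$$\frac{S^2}{1+4m/N'}\le(\mathbb E\hat S_{\rm plug})^2\le S^2 .$$
*Among these laws with $S>0$, one has $\mathbb E\hat S_{\rm plug}^2\le (N'/m)S^2$ and another has $\mathbb E\hat S_{\rm plug}^2=S^2$.*

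The two examples show that no fixed rescaling removes the bias. For the $\ell_1$ GNS under Gaussian noise, a fixed rescaling does remove it, because each sample standard deviation has mean $\gamma_R\sigma_i$ for a known $\gamma_R$. The case $m=n=1$ of the proposition and Minkowski's inequality show that $\|\hat\sigma\|_1/\gamma_R$ has relative standard deviation at most $2/\sqrt{R-1}$ in every dimension.

**Theorem 3.2.** *There are absolute constants $c_0,c_1$ such that, if $R\ge c_0\log(2qK)$, then*
$$\boxed{\ \rho^*-1\asymp\begin{cases}\dfrac{m}{N\log(NK)}, & N\le m/4,\\[2ex] \dfrac1{\sqrt{NK}}, & N\ge c_1m.\end{cases}\ }$$
*The same rates hold if only Gaussian laws in $\mathcal P_q$ are allowed.*

For $K=1$, increasing $N$ by a constant factor near $m$ takes the optimal error from order $1/\log m$ to order $1/\sqrt m$.

**Corollary 3.3.** *Let $m\ge2$, $n\ge1$, $K=1$ and $0<\varepsilon\le1$. The least number of ranks that allows accuracy $1+\varepsilon$ for all Gaussian laws is*
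$$\Theta\Big(\frac1{\varepsilon^2}+\min\Big\{m,\frac m{\varepsilon\log m}\Big\}\Big).$$

### 3.3 Lower Bounds and Moving Averages

Fix any known $M$. Our hard laws are
$$G^j=M+q^{-1/2}[\xi_{j1},\dots,\xi_{jq},0,\dots,0],\qquad \xi_{ji}\overset{\rm iid}\sim\mathcal N(0,C). \tag{2}$$
They lie in $\mathcal P_q$ and have row covariance $C$. The next statement needs no lower bound on $R$.

**Theorem 3.4.** *Let $h=\max\{2N,\lceil10^3\log(2K)\rceil\}$ and suppose $m\ge2h$. Any estimator with accuracy $\rho$ on windows of laws (2) satisfies*
$$\rho\ge1+\frac{c\,m}{h\log(hK)} .$$

The construction gives $C$ a bulk of $h$ unit eigenvalues. This bulk hides everything about the remaining eigenvalues except their first $O(\log(hK))$ moments. Those moments do not determine the sum of their square roots.

The covariance in this construction changes between steps. If the law is constant, one can pool the gradients and apply Theorem 3.2 to a single step with $RK$ ranks. A moving average of scalars cannot pool in this way, and it faces a similar limit even without drift.

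**Corollary 3.5.** *Let $\kappa\ge1$ and $h=\max\{2N,\lceil10^3\log(2\kappa m^6)\rceil\}$, and suppose $m\ge2h$. Let $f$ be any statistic of one step's local gradients. If*
$$S/\sqrt\rho\le\mathbb Ef\le S\qquad\text{and}\qquad\mathbb Ef^2\le\kappa S^2$$
*for every law (2), then $\rho\ge1+c\,m/(h\log(\kappa m))$.*

An average of $K$ independent copies of $f$ has variance $O(S^2)$ only if one can take $\kappa=O(K)$. Longer averaging therefore permits only a logarithmic reduction of the bias.

## 4. An Optimal Estimator

The estimator starts from the identity
$$S=\frac1\pi\int_0^\infty F(z)\frac{dz}{\sqrt z},\qquad F(z)=\operatorname{tr}\big[C(C+zI)^{-1}\big].$$
We estimate $F$ where it is at most a small multiple of $N$, and extrapolate to smaller $z$. Set
$$r=\lfloor R/4\rfloor,\qquad d=\frac{qr}{448^2},\qquad L=\lceil\log(NK)\rceil,\qquad t=\Big\lceil\frac{\log(NK)}{16}\Big\rceil .$$

### 4.1 Resolvent Estimation

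Pairing the ranks gives $2r$ independent copies of $W$. Let the *pilot* $H$ be the average of $r$ of them, and call the others $W_1,\dots,W_r$. Define
$$z_0=\inf\big\{z>0:\operatorname{tr}[H(H+zI)^{-1}]\le d/2\big\}.$$
For $z>0$, put $Q=(H+zI)^{-1}$ and
$$\hat F(z)=\sum_{i=0}^{L-1}\ \operatorname*{avg}_{j_0,\dots,j_i\text{ distinct}}\ \operatorname{tr}\big[QW_{j_0}\,Q(H-W_{j_1})\cdots Q(H-W_{j_i})\big]. \tag{3}$$
Each summand is unbiased for one term of the Neumann series of $F$ around the pilot. This device comes from higher-order influence functions (Robins et al., 2008). The main point of our analysis is that the variance bound does not grow with $L$, under (1) alone.

### 4.2 Extrapolation

Let $b_i=2+2i/t$ for $1\le i\le t$. Lemma A.7 constructs explicit weights $w_i$ that depend only on $t$. The estimate from one step is
$$\frac1\pi\int_{z_0}^\infty\hat F(z)\frac{dz}{\sqrt z}+\sqrt{z_0}\sum_{i=1}^tw_i\hat F(b_iz_0). \tag{4}$$
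The second term is omitted if $z_0=0$, and (4) is set to zero if the integral diverges. The second term extends the resolution from eigenvalues of order $z_0$ to eigenvalues of order $z_0/t^2$.

**Algorithm 1.**
1. At each step $k$, compute the threshold $z_{0,k}$ and the estimate $\hat S_k$ in (4).
2. Set $T=\max_k d\sqrt{z_{0,k}}/(4\pi)$.
3. Return $(1+\eta)^{-1}\max\{\frac1K\sum_k\hat S_k,\ T\}$, with the deterministic margin $\eta$ given in Appendix A.3.

**Theorem 4.1.** *Suppose $R\ge c_0\log(2qK)$ for a sufficiently large absolute constant $c_0$. On windows in $\mathcal P_q$, Algorithm 1 has accuracy $1+O(m/(N\log(NK)))$ if $m>d/4$, and accuracy $1+O((NK)^{-1/2})$ if $m\le d/4$.*

## 5. Conclusion

Under the conditions of Theorem 3.2, a layer with $m\ge4qR$ rows admits a logarithmic improvement over plug-in estimation of its nuclear noise, and no larger one in the worst case. The $\ell_1$ noise term has no such dependence on dimension under Gaussian noise.

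These results concern measurement, and they do not show that the adaptive optimizer fails. For Gaussian noise, concavity of $A\mapsto\operatorname{tr}A^{1/2}$ gives $\mathbb E\hat S_{\rm plug}\ge\sqrt R\,\mathbb E\|\bar G-M\|_{\mathcal S_1}$. The plug-in statistic thus still bounds the expected gradient error, even when it is far below the population quantity it is meant to estimate.

Our constants are large, we have not optimized the cost of (3), and our windows omit feedback from the optimizer. We leave open the location of the transition between $m/4$ and $c_1m$, and the exact rate when $R\ll\log(qK)$.

## Appendix A. Theoretical Results

### A.1 Linear Statistics and the Plug-In Estimator

Since $W\succeq0$ and $\mathbb EW=C$, the range of $W$ lies in that of $C$ almost surely. Inverse powers of $C$ are taken on this range.

**Lemma A.1.** *Assume (1). If $\|C^{1/2}DC^{1/2}\|_{\mathcal S_1}\le1$, then $Y=\operatorname{tr}[D(W-C)]$ satisfies $\mathbb Ee^{sY}\le e^{2s^2/q}$ for $|s|\le q/4$, and $\mathbb EY^2\le4/q$.*

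*Proof.* Symmetrizing $D$ preserves $Y$ and does not increase the nuclear norm. Diagonalize $C^{1/2}DC^{1/2}=\sum_i\alpha_iu_iu_i^\top$ and put $v_i=C^{-1/2}u_i$. Then $Y=\sum_i\alpha_iv_i^\top(W-C)v_i$, with $\sum_i|\alpha_i|\le1$ and $v_i^\top Cv_i\le1$. Convexity of the exponential and (1) give the first claim. Letting $s\to0$ gives the second. ∎

*Proof of Proposition 3.1.* For Gaussian noise, $\hat C$ is distributed as an average of $R-1$ independent copies of $W$. Work on the range of $C$ and let $V=C^{-1/2}\hat CC^{-1/2}$, so that $\mathbb EV=I$. For a unit vector $u$, Lemma A.1 gives
$$u^\top\mathbb E(V-I)^2u=\sum_i\mathbb E\big(u^\top(V-I)e_i\big)^2\le4m/N'.$$
Hence $\mathbb EV^2\preceq a^{-2}I$ for $a=(1+4m/N')^{-1/2}$. Since $\sqrt x\ge\frac32ax-\frac12a^3x^2$ for $x\ge0$,
$$\mathbb E\hat S_{\rm plug}=\mathbb E\|C^{1/2}V^{1/2}\|_{\mathcal S_1}\ge\mathbb E\operatorname{tr}(C^{1/2}V^{1/2})\ge aS .$$
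Concavity gives $\mathbb E\hat S_{\rm plug}\le S$.

For the examples, use (2). If $C=I_m$, then $\hat C$ has rank at most $N'$, so $\mathbb E\hat S_{\rm plug}^2\le N'\,\mathbb E\operatorname{tr}\hat C=N'm$, whereas $S^2=m^2$. If $C$ has rank one, then $\hat S_{\rm plug}^2=\operatorname{tr}\hat C$ is unbiased for $S^2$. ∎

### A.2 Lower Bounds

In this subsection, $g_1,g_2,\dots$ are i.i.d. $\mathcal N(0,I_N)$, and $\|\cdot\|_1$ is the variation norm of a signed measure. The integer $t$ is unrelated to that of Section 4. Let $\mu_\lambda$ be the law of $\lambda g_hg_h^\top+\sum_{i<h}g_ig_i^\top$.

**Lemma A.2.** *Let $h\ge\max\{2N,t,24\}$. If a finitely supported signed measure $\sigma$ on $[0,1]$ annihilates all polynomials of degree at most $t$, then*
$$\Big\|\int\mu_\lambda\,d\sigma(\lambda)\Big\|_1\le he^{-t/16}\int\lambda\,d|\sigma|(\lambda).$$

*Proof.* We use the second moment calculation for the spiked Wishart model (see Perry et al., 2018). Let $v$ be uniform on the unit sphere of $\mathbb R^h$. Given $v$, let $X\in\mathbb R^{N\times h}$ have i.i.d. rows $\mathcal N(0,I-(1-\lambda)vv^\top)$. Then $XX^\top\sim\mu_\lambda$.

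For $\lambda>0$, let $p_\lambda$ be the density of $X$ relative to the standard Gaussian law. Gaussian integration gives, with $v'$ an independent copy of $v$,
$$\langle p_\lambda,p_{\lambda'}\rangle_{L^2}=\mathbb E\big[1-(1-\lambda)(1-\lambda')\langle v,v'\rangle^2\big]^{-N/2}=\sum_{j\ge0}a_j(1-\lambda)^j(1-\lambda')^j .$$
In terms of rising factorials,
$$a_j=\frac{(N/2)_j}{j!}\cdot\frac{(1/2)_j}{(h/2)_j}\le\prod_{i=0}^{j-1}\frac{N+2i}{h+2i}\le\exp\Big(-\frac h2\sum_{i=0}^{j-1}\frac1{h+2i}\Big)\le\Big(1+\frac{2j}h\Big)^{-h/4}.$$
Passing from $X$ to $XX^\top$ does not increase the variation norm. By Cauchy–Schwarz,
$$\Big\|\int\mu_\lambda\,d\sigma\Big\|_1^2\le\sum_ja_j\Big(\int(1-\lambda)^jd\sigma\Big)^2$$
for every finitely supported $\sigma$ on $(0,1]$. To allow an atom at zero, move it to $\lambda\downarrow0$. The left side is weakly lower semicontinuous, and the right side converges because $\sum_ja_j<\infty$.

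The terms with $j\le t$ vanish. For the others, $\sigma$ has total mass zero, so $|\int(1-\lambda)^jd\sigma|\le j\int\lambda\,d|\sigma|$. Finally, comparison with an integral and $h/4-3\ge h/8$ give
$$\sum_{j>t}j^2a_j\le\frac{h^2}4\sum_{j>t}\Big(1+\frac{2j}h\Big)^{2-h/4}\le h^2\Big(1+\frac{2t}h\Big)^{-h/8}\le h^2e^{-t/8}.$$
The last step uses $t\le h$. ∎

**Lemma A.3.** *For an integer $t\ge1$ and real $u\ge256t$, there are finitely supported probability measures $\pi_0,\pi_1$ on $[0,1]$ whose moments agree up to order $t$, such that*
$$\pi_1(\{u^{-2}\})=\frac12,\qquad\int\sqrt\lambda\,d\pi_0\le\frac{\pi t}{2u^2},\qquad\int\lambda\,d|\pi_1-\pi_0|\le\frac{3t}{u^2}.$$

*Proof.* Let $x_j=(2j-1)^2/(2t)^2$. Let $\ell_j$ be the value at $u^{-2}$ of the $j$th Lagrange basis polynomial for the nodes $x_1,\dots,x_t$. Since $u^{-2}<x_1$,
$$|\ell_j|\le\prod_{i\le t,\ i\ne j}\Big|1-\frac{x_j}{x_i}\Big|^{-1}\le\prod_{i\ge1,\ i\ne j}\Big|1-\frac{(2j-1)^2}{(2i-1)^2}\Big|^{-1}=\frac4{\pi(2j-1)} .$$
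The added factors exceed one. The equality follows by differentiating $\cos(\pi y/2)=\prod_i(1-y^2/(2i-1)^2)$ at $y=2j-1$. Consequently
$$\sum_{j\le t}|\ell_j|\le\sum_{j\le t}\frac{|\ell_j|}{\sqrt{x_j}}\le\pi t,\qquad\sum_{j\le t}\frac{|\ell_j|}{x_j}\le2\pi t^2. \tag{5}$$

Put mass $|\ell_j|/(2u^2x_j)$ at $x_j$, in $\pi_0$ if $\ell_j>0$ and in $\pi_1$ otherwise. These masses total at most $\pi t^2/u^2<1/2$. Give $\pi_1$ mass $1/2$ at $u^{-2}$, and put the remaining mass of each measure at zero. For $1\le p\le t$, exactness of interpolation gives
$$\int\lambda^pd(\pi_1-\pi_0)=\frac1{2u^2}\Big((u^{-2})^{p-1}-\sum_j\ell_jx_j^{p-1}\Big)=0 .$$
The two inequalities follow from (5). ∎

*Proof of Theorem 3.4.* Set
$$m'=m-h,\qquad t=\lceil16\log(30Kh^2)\rceil,\qquad u=\max\{256t,\sqrt{m't/h}\}.$$
The choice of $h$ ensures $24\le t\le h\le m'$. Under prior $b\in\{0,1\}$, draw independently at each step
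$$C=O\operatorname{diag}(\lambda_1,\dots,\lambda_m)O^\top .$$
Here $O$ is Haar orthogonal, $\lambda_1=\dots=\lambda_h=1$, and the other $m'$ eigenvalues are i.i.d. from $\pi_b$.

*The observations are close.* One step reveals a matrix $\Xi\in\mathbb R^{m\times N}$ whose columns are i.i.d. $\mathcal N(0,C)$ given $C$. Its marginal law is invariant under left multiplication by orthogonal matrices. Its conditional law given $\Xi^\top\Xi$ is therefore the same under both priors. Moreover, $\Xi^\top\Xi$ is distributed as $\sum_i\lambda_ig_ig_i^\top$.

Change the laws of the $m'$ random eigenvalues one at a time. At each change, group the affected term with $h-1$ unit terms and apply Lemma A.2. Adding the remaining independent terms cannot increase the distance. The two one-step marginals thus differ in $\|\cdot\|_1$ by at most
$$m'\cdot he^{-t/16}\cdot\frac{3t}{u^2}\le3h^2e^{-t/16}\le\frac1{10K}. \tag{6}$$
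Over all $K$ steps, the probabilities of any event differ by at most $0.05$.

*The targets are separated.* Define
$$s_0=h+\frac{32m't}{u^2},\qquad s_1=h+\frac{m'}{4u}.$$
Under prior 0, Markov's inequality gives $\bar S\le s_0$ with probability at least $0.95$. Under prior 1, at least a quarter of the random eigenvalues equal $u^{-2}$ with probability at least $1-e^{-Km'/8}\ge0.95$, and then $\bar S\ge s_1$. The choice of $u$ gives
$$s_0\le33h,\qquad s_1-s_0\ge\frac{m'}{8u}. \tag{7}$$
With $y=m'/(ht)$, we have $m'/(hu)=\min\{y/256,\sqrt y\}$. Hence
$$\Big(\frac{s_1}{s_0}\Big)^2\ge\Big(1+\frac{\min\{y/256,\sqrt y\}}{264}\Big)^2\ge1+\frac y{264^2}. \tag{8}$$

*The draws form a window.* Under either prior, the $S_k$ are sums of independent $[0,1]$ variables with a common mean $\nu\ge h$. By Chernoff's bound, all of them lie in $[2\nu/3,4\nu/3]$ except with probability $2Ke^{-h/27}\le0.01$.

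Suppose now that $\rho<(s_1/s_0)^2$. The event $\{\hat S\le s_0\}$ has probability at least $\frac23(0.94)>0.62$ under prior 0, and less than $0.38$ under prior 1. This contradicts (6). The theorem follows from (8), since $m'\ge m/2$ and $t\lesssim\log(hK)$. ∎

*Proof of Corollary 3.5.* Use the one-step priors above, with the number $\kappa m^6$ in place of $K$. Write $\mathbb E_b$ for expectation under prior $b$. We have $S\le m$, $\mathbb E_0S\le s_0$ and $\mathbb E_1S\ge s_1$. By Cauchy–Schwarz and (6),
$$|\mathbb E_1f-\mathbb E_0f|\le\Big(\frac{2\kappa m^2}{10\kappa m^6}\Big)^{1/2}\le m^{-2}.$$
Thus $\sqrt\rho\ge s_1/(s_0+m^{-2})$. Since $m'\ge h\ge t$, (7) gives $s_1-s_0\ge1/2048\ge2m^{-2}$. Therefore $\sqrt\rho\ge1+m'/(544hu)$, and we conclude as in (8). ∎

**Remark (column covariances).** A footnote of Naganuma et al. treats the row and column versions of $S$ as equal. For (2) they are $S$ and $\sqrt{q\operatorname{tr}C}$, which can differ. Choosing the smaller one does not avoid the one-step lower bound. Take the square noise matrix $\operatorname{diag}(Z,Z'^\top)$ of order $m+q$, where $Z,Z'$ are independent copies of the $m\times q$ block in (2). Both versions then equal $S+\sqrt{q\operatorname{tr}C}$. Repeat the proof with $K=1$ and $2N$ in place of $N$. Since $q\le h\le\operatorname{tr}C\le S$, the law lies in $\mathcal P_q$, and the added term lies between $\sqrt{qh}$ and $\sqrt{qh}+(S-h)/2$. The bounds in (7) become $50h$ and $m'/(16u)$, so only the constant changes.

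### A.3 Upper Bounds

For $c_0$ large enough, the assumption $R\ge c_0\log(2qK)$ implies
$$qr\asymp N,\qquad 1\le L\le\min\{r/2,d\},\qquad 5Ke^{-d}\le0.1 .$$
The next lemma follows the variational argument of Zhivotovskiy (2024).

**Lemma A.4.** *Let $0\preceq\tilde C\preceq I$ and $x\ge\max\{1,\operatorname{tr}\tilde C\}$. Let $X_1,\dots,X_p$ be independent random symmetric matrices, and set $s=\sqrt{qx/p}$. Suppose $\mathbb Ee^{s\,u^\top X_jv}\le e^{2s^2/q}$ whenever $u^\top\tilde Cu\le1$ and $v^\top\tilde Cv\le1$. Then, with probability at least $1-e^{-x}$,*
$$\Big\|\frac1p\sum_jX_j\Big\|\le28\sqrt{\frac x{qp}} .$$

*Proof.* Let $\gamma=\mathcal N(0,I/(2x))$. For a unit vector $u$, let $\gamma_u$ be the law of $u+\xi$, where $\xi\sim\gamma$ is conditioned on $\xi^\top\tilde C\xi\le1$. This event is symmetric and has probability at least $1/2$. So $\gamma_u$ has mean $u$, and $\mathrm{KL}(\gamma_u\|\gamma)\le x+\log2$. Its support lies in $\mathcal E=\{\theta:\theta^\top\tilde C\theta\le4\}$.

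Define $\phi(\theta,\theta')=\frac s4\sum_j\theta^\top X_j\theta'-2x$ on $\mathcal E^2$, and $\phi=-\infty$ elsewhere. The hypothesis gives $\mathbb E\int e^\phi d\gamma^{\otimes2}\le1$. With probability at least $1-e^{-x}$, the integral is therefore at most $e^x$. On this event, the Donsker–Varadhan inequality for $\gamma_u\otimes\gamma_v$ gives, for all unit $u,v$,
$$\frac s4\sum_ju^\top X_jv\le2x+x+2(x+\log2)\le7x .$$
Divide by $sp/4$. ∎

**Lemma A.5.** *With probability at least $1-5e^{-d}$, the pilot is good, meaning that:*

1. *for all $z>0$ with $z\ge z_0$, we have $F(z)\le d$ and $\pm(H-C)\preceq\frac1{16}(C+zI)$;*
2. *if $z_0>0$, then $F(z_0)\ge d/4$.*

*Proof.* Let $z_-=\inf\{z>0:F(z)\le d\}$ and $z_+=\inf\{z>0:F(z)\le d/4\}$. Put $A=(C+z_-I)^{-1/2}$. Apply Lemma A.4 to the $r$ pilot copies of $A(W-C)A$, with $\tilde C=ACA$ and $x=d$. Its hypothesis holds by Lemma A.1, since $s=q/448$. Except with probability $e^{-d}$, we obtain $\pm(H-C)\preceq\frac1{16}(C+zI)$ at $z=z_-$, and hence for all $z\ge z_-$.

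At each positive $z\in\{z_-,z_+\}$, Lemma A.1 and a Chernoff bound with $s=q/16$ give
$$\big|\operatorname{tr}[H(C+zI)^{-1}]-F(z)\big|\le F(z)/4,$$
except with probability $2e^{-qr/128}\le2e^{-d}$.

Assume all these events, and write $F_H(z)=\operatorname{tr}[H(H+zI)^{-1}]$.

- If $z_->0$, then $F_H(z_-)\ge\frac{16}{17}\cdot\frac34d>d/2$, so $z_0\ge z_-$.
- If $z_+>0$, then $F_H(z_+)\le\frac{16}{15}\cdot\frac54\cdot\frac d4<d/2$, so $z_0\le z_+$.
- If $z_+=0$, then $\operatorname{rank}H\le\operatorname{rank}C\le d/4$, so $z_0=0$.

Thus $z_-\le z_0\le z_+$, which proves both claims. ∎

**Lemma A.6.** *Conditionally on a good pilot, for all $z>0$ with $z\ge z_0$,*
$$|\mathbb E\hat F(z)-F(z)|\le\frac{3F(z)}{(NK)^2},\qquad\operatorname{Var}\hat F(z)\lesssim\frac{F(z)^2}N .$$

*Proof.* Write $F=F(z)$ and $A=(C+zI)^{-1/2}$. Put
$$\tilde C=ACA,\qquad\Delta=A(H-C)A,\qquad E_j=A(W_j-C)A,\qquad\tilde Q=(I+\Delta)^{-1}.$$
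Then $\|\tilde C\|\le1$, $\operatorname{tr}\tilde C=F\le d$, $\|\Delta\|\le1/16$ and $\|\tilde Q\|\le2$. Since $Q=A\tilde QA$, the trace in (3) equals
$$\operatorname{tr}\big[\tilde Q(\tilde C+E_{j_0})\,\tilde Q(\Delta-E_{j_1})\cdots\tilde Q(\Delta-E_{j_i})\big]. \tag{9}$$

*Bias.* The mean of (9) is $\operatorname{tr}[\tilde Q\tilde C(\tilde Q\Delta)^i]$, which is at most $2F8^{-i}$ in absolute value. These means sum to $F$ over all $i\ge0$, because $\sum_i(\tilde Q\Delta)^i\tilde Q=I$. The omitted tail is at most $3F8^{-L}\le3F/(NK)^2$.

*One centered term.* Let $1\le l\le L$. For fixed matrices $D_1,\dots,D_l$, put $\beta=\prod_a\|D_a\|$. Let $\Lambda$ be the symmetrization of the multilinear form $\operatorname{tr}(D_1X_1\cdots D_lX_l)$. Let $U$ be the average of $\Lambda(E_{j_1},\dots,E_{j_l})$ over distinct indices. Terms with different index sets are orthogonal, so
$$\mathbb EU^2=\binom rl^{-1}\mathbb E\Lambda(E_1,\dots,E_l)^2 .$$

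By multilinearity, the last expectation depends only on the covariance of $E_1$. We may therefore replace the $E_j$ by independent copies $X_j$ of a centered Gaussian symmetric matrix $X$ with the same covariance, taken independent of $X$.

Given $X_1$, project the polynomial $\Lambda(X_1,X,\dots,X)$ onto the Wiener chaos of order $l-1$ in $X$. The projection has squared norm $(l-1)!\,\mathbb E[\Lambda(X_1,\dots,X_l)^2\mid X_1]$. Hence
$$(l-1)!\,\mathbb E\Lambda(X_1,\dots,X_l)^2\le\mathbb E\Lambda(X_1,X,\dots,X)^2 .$$
Given $X$, the form on the right is $\operatorname{tr}(DX_1)$ with $\|D\|\le\beta\|X\|^{l-1}$. Since $\|C^{1/2}ADAC^{1/2}\|_{\mathcal S_1}\le F\|D\|$, Lemma A.1 bounds its conditional second moment by $4F^2\beta^2\|X\|^{2l-2}/q$.

Because $X$ is Gaussian, the variance bound of Lemma A.1 implies the hypothesis of Lemma A.4 for every $s$. Taking $p=1$ gives $\mathbb P(q\|X\|^2>784x)\le e^{-x}$ for all $x\ge d$. So $q\|X\|^2/784$ is stochastically dominated by $d$ plus a standard exponential variable. As $l\le d$, it follows that $\mathbb E\|X\|^{2l-2}\le(1568d/q)^{l-1}$. Using $r(r-1)\cdots(r-l+1)\ge(r/2)^l$, we obtain
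$$\mathbb EU^2\le\frac{8lF^2\beta^2}{qr}\Big(\frac{3136\,d}{qr}\Big)^{l-1}=\frac{8lF^2\beta^2}{qr}\,64^{-(l-1)}. \tag{10}$$

*Summation.* Expand (9) according to the positions at which an $E_j$ is chosen. After averaging over indices, each of the fewer than $2^{i+1}$ random terms has the form $\pm U$ with $1\le l\le i+1$. It contains at least $i-l$ factors $\Delta$, so $\beta\le2^{i+1}8^{-(i-l)}$. By (10) and Minkowski's inequality,
$$\sqrt{\operatorname{Var}\hat F(z)}\le\frac F{\sqrt{qr}}\sum_{i\ge0}4^{i+1}\,8^{-(i-1)}\sqrt{8(i+1)}\lesssim\frac F{\sqrt N}.\qquad∎$$

The extrapolation weights come from a classical Chebyshev–Markov rational function.

**Lemma A.7.** *There are weights with $\sum_i|w_i|\le e^{4t}$ such that, for all $\lambda\ge0$, the second term of*
$$g(\lambda)=\frac1\pi\int_1^\infty\frac\lambda{\lambda+z}\frac{dz}{\sqrt z}+\sum_{i=1}^tw_i\frac\lambda{\lambda+b_i}$$
*is nonnegative, and $\lambda/(\sqrt\lambda+2/t)\le g(\lambda)\le\sqrt\lambda$.*

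*Proof.* Define
$$P(\lambda)=\frac12\Big[\prod_{i=1}^t(\sqrt{b_i}+\sqrt{-\lambda})+\prod_{i=1}^t(\sqrt{b_i}-\sqrt{-\lambda})\Big],\qquad\Psi(\lambda)=\frac{P(\lambda)^2}{\prod_i(\lambda+b_i)} .$$
Here $P$ is a real polynomial of degree at most $t/2$. For $\lambda\ge0$ the two products are complex conjugates, so $0\le\Psi(\lambda)\le1$. For $0\le z\le1$, using $2<b_i\le4$,
$$\Psi(-z)=\cosh^2\Big(\sum_i\operatorname{artanh}\sqrt{z/b_i}\Big)\ge1+\frac{t^2z}4 .$$
Let $\varrho_i$ be the residue of $\Psi$ at $-b_i$. Since $|P(-b_i)|\le4^t$ and the nodes have spacing $2/t$,
$$\sum_i|\varrho_i|\le\sum_i\frac{16^t(t/2)^{t-1}}{(i-1)!(t-i)!}=\frac{16^t\,t^t}{t!}\le e^{4t}.$$

The left side of the next identity vanishes at infinity and has no pole at $\lambda=-z$. Partial fractions therefore give
$$\frac{1-\Psi(\lambda)/\Psi(-z)}{\lambda+z}=\sum_i\frac{\varrho_i}{\Psi(-z)(b_i-z)}\cdot\frac1{\lambda+b_i}.$$
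It is nonnegative for $\lambda\ge0$ and $0<z\le1$. Set
$$w_i=\frac{\varrho_i}\pi\int_0^1\frac{dz}{\Psi(-z)(b_i-z)\sqrt z}.$$
Then $|w_i|\le|\varrho_i|$, and the second term of $g$ is nonnegative. Finally, $\sqrt\lambda=\frac1\pi\int_0^\infty\frac\lambda{\lambda+z}\frac{dz}{\sqrt z}$. With $a=2/t$, this yields
$$0\le\sqrt\lambda-g(\lambda)=\frac1\pi\int_0^1\frac\lambda{\lambda+z}\,\frac{\Psi(\lambda)}{\Psi(-z)}\frac{dz}{\sqrt z}\le\frac1\pi\int_0^\infty\frac\lambda{\lambda+z}\,\frac{a^2}{a^2+z}\frac{dz}{\sqrt z}=\frac{a\sqrt\lambda}{\sqrt\lambda+a}.\qquad∎$$

*Proof of Theorem 4.1.* All $K$ pilots are good with probability at least $0.9$. Condition on such pilots. The estimates $\hat S_k$ remain independent.

*Approximation.* For one step, let $\Gamma$ be the value of (4) with $F$ in place of $\hat F$. If $z_0=0$, then $\Gamma=S$. Otherwise $\Gamma=\sqrt{z_0}\operatorname{tr}g(C/z_0)\le S$. Let $\lambda_i$ be the eigenvalues of $C$ and put $a=2\sqrt{z_0}/t$. Lemma A.7 and Cauchy–Schwarz give
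$$\Gamma\ge\sum_i\frac{\lambda_i}{\sqrt{\lambda_i}+a}\ge\frac{S^2}{S+ma}.$$
Since $zF(z)$ is nondecreasing and $F(z_0)\ge d/4$, we also have
$$\Gamma\ge\frac1\pi\int_{z_0}^\infty F(z)\frac{dz}{\sqrt z}\ge\frac2\pi F(z_0)\sqrt{z_0}\ge\frac{d\sqrt{z_0}}{2\pi}. \tag{11}$$
Thus $x=S/\Gamma$ satisfies $x^2\le x+4\pi m/(td)$. Using $x\le(1+x^2)/2$, we find
$$S/\sqrt{\rho_0}\le\Gamma\le S,\qquad\rho_0=1+\frac{8\pi m}{td}.$$

Let $\bar\Gamma=\frac1K\sum_k\Gamma_k$ and $S_\star=\max\{\bar\Gamma,T\}$. By (11) and the window condition, $T\le\frac12\max_kS_k\le\bar S$. Hence $\bar S/\sqrt{\rho_0}\le S_\star\le\bar S$.

*Sampling error.* Apply Lemma A.6 and Minkowski's inequality to the two terms of (4). The integral of $F$ is at most $\Gamma$ by (11), which also shows that the integral in (4) converges almost surely. For the second term, $\sqrt{z_0}\sum_i|w_i|F(b_iz_0)\le4\pi e^{4t}T$. Independence across steps gives
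$$\Big\|\frac1K\sum_k\hat S_k-\bar\Gamma\Big\|_{L^2}\lesssim\frac{(\sum_k\Gamma_k^2)^{1/2}}{K\sqrt N}+\frac{e^{4t}T}{\sqrt{NK}}. \tag{12}$$
The bias is absorbed here because $(\sum_k\Gamma_k^2)^{1/2}\ge\sqrt K\,\bar\Gamma$. We also have $(\sum_k\Gamma_k^2)^{1/2}/K\le\min\{\bar\Gamma,2\bar S/\sqrt K\}$ and $e^{4t}\lesssim(NK)^{1/4}$.

*The case $m>d/4$.* For a sufficiently large absolute constant $c_2$, set
$$\eta=c_2\Big[N^{-1/2}\min\{1,\sqrt{\rho_0/K}\}+(NK)^{-1/4}\Big].$$
Increasing $c_0$ ensures $\eta\le1/2$. By (12) and Markov's inequality, with conditional probability at least $0.9$,
$$\Big|\max\Big\{\frac1K\sum_k\hat S_k,\,T\Big\}-S_\star\Big|\le\eta S_\star .$$
The total success probability is at least $0.81$, and the accuracy is $\rho=\rho_0(1+\eta)^2/(1-\eta)^2$.

If $\rho_0>2$, then $\rho\le9\rho_0\le18(\rho_0-1)$. If $\rho_0\le2$, then $\eta\lesssim(NK)^{-1/4}\lesssim1/t\lesssim\rho_0-1$, where the last step uses $m>d/4$. In both cases
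$$\rho-1\lesssim\rho_0-1\asymp\frac m{N\log(NK)} .$$

*The case $m\le d/4$.* Every threshold is zero, so $T=0$ and $\Gamma_k=S_k$. The right side of (12) is $O(\bar S/\sqrt{NK})$. The same argument with $\eta=c_2/\sqrt{NK}$ gives accuracy $1+O((NK)^{-1/2})$. ∎

### A.4 The Minimax Rate and the Number of Ranks

*Proof of Theorem 3.2.* The upper bounds are Theorem 4.1, since $N\le m/4$ implies $m>d/4$, and $N\ge c_1m$ implies $m\le d/4$ for large $c_1$. For $N\le m/4$ and $c_0\ge10^3$, Theorem 3.4 applies with $h=2N$ and gives the first lower bound.

For the second, use (2) with $C=e_1e_1^\top$ at every step, or with $C=(1+x)e_1e_1^\top$ at every step, where $x=1/(2\sqrt{NK})$. The relative entropy of the second data law with respect to the first is $\frac{NK}2(x-\log(1+x))\le1/16$. By Pinsker's inequality, the probabilities of any event differ by less than $1/3$. An accuracy below $1+x$ would distinguish the two laws with probability $2/3$ under each. Hence, for all parameters,
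$$\rho^*\ge1+\frac1{2\sqrt{NK}}. \tag{13}$$
Both lower bounds use only Gaussian laws. ∎

*Proof of Corollary 3.3.* Take $q=K=1$. Extra ranks can be ignored, so requiring $R\ge c_0\log2$ changes the answer by at most a constant factor.

Suppose accuracy $1+\varepsilon$ is attainable. By (13), $R\gtrsim\varepsilon^{-2}$. Moreover, either $R>m/4$, or Theorem 3.2 gives $R\gtrsim m/(\varepsilon\log m)$.

Conversely, $O(m+\varepsilon^{-2})$ ranks suffice by the second regime of Theorem 3.2. Let $R'=\lceil c_3m/(\varepsilon\log m)\rceil$ for a large absolute constant $c_3$, so that $R'\ge\sqrt m$. If $R'\le m/4$, the first regime shows that $R'$ ranks suffice. Otherwise $\min\{m,m/(\varepsilon\log m)\}\asymp m$, and the bound $O(m+\varepsilon^{-2})$ already has the required order. ∎
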